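# Higher-order Jackson-type inequalities for sigmoidal spherical neural networks with doubling weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zeng, Xu and Xu proved a Jackson-type inequality of order one, with doubling weights, for spherical neural networks (SNNs) with a bounded sigmoidal activation function. They suggested that higher orders need further restrictions on the activation. We show that none is needed. A single linear SNN operator, with the same number of neurons, satisfies the weighted inequality of every order $r$, for all $1\le p\le\infty$ and all doubling weights. For standard feed-forward networks on $\mathbf S^d$, with $d\ge2$ and $p<\infty$, the inequality holds for all such activations and weights if and only if two hidden layers are allowed and $r\le d$. For Muckenhoupt weights, one hidden layer suffices when $r<d$.

**Keywords:** Spherical neural networks; Doubling weight; Sigmoidal function; Higher-order modulus of smoothness; Jackson-type inequality

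## 1. Introduction

Gravity fields, sky maps and other measurements indexed by direction are functions on the unit sphere $\mathbf S^d\subset\mathbf R^{d+1}$. A model for such data should exploit the smoothness of the target, and should allow different regions to carry different importance. Weighted Jackson-type inequalities express both requirements. Spherical polynomials satisfy these inequalities of every order (Ditzian, 2004), with any doubling weight (Dai, 2006).

We study the same question for spherical neural networks (SNNs),
$$N(x)=c_0+\sum_{i=1}^n c_i\,\sigma(h_i(x)),\qquad x\in\mathbf S^d, \tag{1.1}$$
where the $h_i:\mathbf S^d\to\mathbf R$ are hidden processing functions. Throughout, the activation $\sigma$ is a Borel function that is

(a1) bounded: $\|\sigma\|:=\sup_t|\sigma(t)|<\infty$;

(a2) sigmoidal: $\sigma(t)\to0$ as $t\to-\infty$, and $\sigma(t)\to1$ as $t\to\infty$.

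The Heaviside function $H=\chi_{[0,\infty)}$ is an example. A network is called *standard* if each hidden neuron applies $\sigma$ to an affine function of the preceding layer, and the output is affine in the last hidden layer.

Lin, Zeng, Xu, and Xu (2015, Theorem 3.1) built the $h_i$ from a pre-handling layer and obtained
$$\|f-N\|_{p,W_m}\le C\,\omega^r(f,n^{-1/d})_{p,W_m},\qquad n\sim m^d, \tag{1.2}$$
for $r=1$, $1\le p<\infty$ and every doubling weight $W$. From the behaviour of their operator on the circle, they inferred that $r>1$ should require more assumptions on $\sigma$.

The higher-order results that we know of are unweighted. For suitable smooth activations all orders are available (Mhaskar, 1996), even with prescribed hidden parameters (Fu & Wang, 2026; Li, Mao, & Xu, 2026). For one Heaviside layer on a ball, the rate $n^{-s/d}$ is known for smoothness $s\le(d+1)/2$ and $p\ge2$ (Mao, Siegel, & Xu, 2024; Petrushev, 1998). On the sphere, prescribed Heaviside neurons without thresholds reach the same range in $L^2$ under a parity condition (Liu, Mao, & Xu, 2025). Antipodally quasi-uniform schemes saturate there (Mao & Xu, 2025).

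For standard Heaviside networks of width $n$ and any depth, Kong, Chen, Langer, and Schmidt-Hieber (2025) place the uniform error between the orders $n^{-1}$ and $n^{-\min\{s,(d+1)/2\}/d}$. They get faster rates from skip connections, as do Chen, Ye, and Zhang (2026) from special activations. In both cases the hidden weights depend on the target.

This paper improves (1.2) in three respects, assuming only (a1) and (a2). All our operators are linear, and their hidden layers do not depend on $f$, $p$ or $W$.

First, one SNN operator with a pre-handling layer satisfies (1.2) for all $r$ and all $1\le p\le\infty$ at once.

Second, a standard network with two hidden layers satisfies (1.2) for $r\le d$ and $p<\infty$. On $\mathbf S^2$, this improves the bound for $C^2$ targets from $n^{-1/2}$ to $n^{-1}$. For $d\ge2$, neither the order nor the depth can be improved.

Third, one hidden layer already gives the rate $n^{-s/d}$ for every $s<d$ in every $L^p$. It also gives (1.2) for $r<d$ and Muckenhoupt weights.

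Section 2 collects the notation and lemmas. Section 3 contains the constructions and theorems, and Section 4 the proofs.

## 2. Preliminaries

### 2.1. Doubling weight

Let $d(x,y)$ be the geodesic distance, $D(x,t)$ the closed cap of radius $t$, and $d\omega$ the surface measure. We write $|E|$ for the measure of $E\subset\mathbf S^d$, and $\bar f$ for the mean of $f$. A nonzero integrable $W\ge0$ is a *doubling weight* if $\int_{D(x,2t)}W$ is at most a fixed multiple of $\int_{D(x,t)}W$. Put
$$W_m(x)=m^d\int_{D(x,1/m)}W\,d\omega,\qquad m\in\mathbf N. \tag{2.1}$$

Fix $l>0$ and $C_0\ge1$. A positive measurable function $w$ is called *$m$-moderate* if
$$w(x)\le C_0\,(1+m\,d(x,y))^l\,w(y),\qquad x,y\in\mathbf S^d. \tag{2.2}$$
By Dai (2006, Lemma 2.1), $W_m$ is $m$-moderate, with $l$ and $C_0$ determined by $d$ and the doubling constant. An $m$-moderate weight is $m'$-moderate for $m'\ge m$. After a change of $C_0$, this also holds for $m'\sim m$.

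Let $\|f\|_{p,w}=(\int|f|^pw\,d\omega)^{1/p}$ and $\|f\|_{\infty,w}=\|fw\|_\infty$. Powers of moderate weights are moderate, so results for moderate weights also cover the convention $\|fw\|_p$. For $\rho\in SO(d+1)$, set $T_\rho f(x)=f(\rho x)$ and $\Delta^r_\rho=(I-T_\rho)^r$. Define
$$\omega^r(f,t)_{p,w}=\sup_{\rho\in O_t}\|\Delta_\rho^rf\|_{p,w},\qquad O_t=\{\rho:\max_x d(x,\rho x)\le t\}.$$
The letters $X,Y,Z$ denote skew-symmetric matrices, measured in the operator norm. The normal form of a rotation shows that $O_t=\{e^X:\|X\|\le t\}$.

Constants $C,c>0$ may depend on $d,r,p,l,C_0$ and $\|\sigma\|$, and on other quantities only where stated. Constants $C_d,c_d$ depend on $d$ alone.

For an $m$-moderate $w$,
$$\|T_\rho f\|_{p,w}\le C_0(1+mt)^l\|f\|_{p,w},\qquad\rho\in O_t. \tag{2.3}$$
In particular $\omega^r(f,1/m)_{p,w}\le C\omega^1(f,1/m)_{p,w}$. For $a\ge1$ and $k=\lceil a\rceil$, every element of $O_{at}$ is $\rho^k$ for some $\rho\in O_t$, and $\Delta^r_{\rho^k}=(\sum_{i=0}^{k-1}T_\rho^i)^r\Delta_\rho^r$. Hence
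$$\omega^r(f,at)_{p,w}\le Ca^r(1+mat)^l\,\omega^r(f,t)_{p,w}. \tag{2.4}$$

### 2.2. Localized polynomial operators

From now on $\nu\in\{1,2,4,\dots\}$. Let $\Pi_\nu$ be the space of spherical polynomials of degree at most $\nu$, and $\mathrm{proj}_k$ the projection onto the spherical harmonics of degree $k$. We use two known facts. For the first, see Brown and Dai (2005) and Dai and Xu (2013, Section 2.6). For the second, see Mhaskar, Narcowich, and Ward (2001) and Dai and Xu (2013, Chapter 6).

**Lemma 2.1.** (i) *Let $\psi\in C^\infty[0,\infty)$ be constant on $[0,1/4]$ and zero on $[1,\infty)$. Let $K(x\cdot y)$ be the kernel of $\sum_k\psi(k/\nu)\,\mathrm{proj}_k$. For every $a>0$,*
$$\Big|\frac{d^i}{d\theta^i}K(\cos\theta)\Big|\le C\nu^{d+i}(1+\nu\theta)^{-a},\qquad i=0,1,\quad0\le\theta\le\pi,$$
*where $C$ depends only on $d$, $a$ and bounds for finitely many derivatives of $\psi$.*

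(ii) *There are a $c_d/\nu$-separated set $\Xi_\nu\subset\mathbf S^d$ and numbers $0\le\lambda_\xi\le C_d\nu^{-d}$ such that $\int P\,d\omega=\sum_{\xi\in\Xi_\nu}\lambda_\xi P(\xi)$ for all $P\in\Pi_{3\nu}$.*

Fix a smooth $\eta$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let $V_\nu=\sum_k\eta(k/\nu)\,\mathrm{proj}_k$, with kernel $K_\nu$. This operator commutes with rotations, maps into $\Pi_\nu$ and reproduces $\Pi_{\nu/2}$. Also $V_1f=\bar f$. With $L=l+d+1$, put
$$M_\nu u(x)=\nu^d\int(1+\nu d(x,y))^{-L}|u(y)|\,d\omega(y).$$
The triangle inequality and Young's inequality give, respectively,
$$M_\nu u(y)\le(1+\nu d(x,y))^LM_\nu u(x), \tag{2.5}$$
$$\|M_\nu u\|_{p,w}\le C\|u\|_{p,w}\quad\text{if $w$ is $\nu$-moderate}. \tag{2.6}$$
Lemma 2.1 yields $|V_\nu u|\le CM_\nu u$. Since $V_{4\nu}$ reproduces $\Pi_{2\nu}$, it follows that
$$|P(y)|\le C(1+\nu d(x,y))^LM_\nu P(x),\qquad P\in\Pi_{2\nu}. \tag{2.7}$$

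Given $m\in\mathbf N$, define $J$ by $2^J\le m<2^{J+1}$, and write
$$V_{2^J}f=\bar f+\sum_{j=1}^JP_j,\qquad P_j=V_{2^j}f-V_{2^{j-1}}f\in\Pi_{2^j}. \tag{2.8}$$

In the next three lemmas, $r\in\mathbf N$, $1\le p\le\infty$ and $f\in L^p(\mathbf S^d)$. For $w=W_\nu$, the first is essentially the Jackson theorem of Dai (2006). We prove it because we need all moderate weights.

**Lemma 2.2.** *If $w$ is $\nu$-moderate, then $\|f-V_\nu f\|_{p,w}\le C\omega^r(f,1/\nu)_{p,w}$.*

**Lemma 2.3.** *If $w$ is $m$-moderate and $1\le j\le J$, then*
$$\|M_{2^j}P_j\|_{p,w}\le C2^{(J-j)(r+2l)}\omega^r(f,1/m)_{p,w}.$$

A doubling weight need not support a Poincaré inequality, so the usual way of bounding first derivatives by higher ones is unavailable. The next lemma uses the curvature of the orbits of rotations instead. Here $\nabla$ is the tangential gradient.

**Lemma 2.4.** *Let $d\ge2$ or $r=1$, and let $w$ be $\nu$-moderate. Then*
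$$\Big\|\max_{y\in D(\cdot,1/\nu)}|\nabla V_\nu f(y)|\Big\|_{p,w}\le C\nu^r\omega^r(f,1/\nu)_{p,w}.$$

### 2.3. Step function approximation of polynomials

A *product set* is a set $E=E^1\times\dots\times E^{d+1}\subset\mathbf R^{d+1}$ whose factors are finite unions of intervals, possibly degenerate. The objects constructed in the next two lemmas do not depend on $l$.

**Lemma 2.5.** *There is a number $0<\delta_d\le1/(\pi\sqrt{d+1})$, depending only on $d$, with the following property. For every $\nu$ and $R\in\mathbf N$, there are a family $\mathcal E_{\nu,R}$ of at most $C_d\nu^d(R+1)^{2d+2}$ product sets and linear functionals $a_E$ on $\Pi_\nu$ such that*
$$\Big|P(y/|y|)-\sum_{E\in\mathcal E_{\nu,R}}a_E(P)\chi_E(y)\Big|\le C2^{-R}M_\nu P(x),\qquad|a_E(P)|\le C\nu^LM_\nu P(x),$$
*whenever $P\in\Pi_\nu$, $x\in\mathbf S^d$, $y\in\mathbf R^{d+1}$ and $|y-x|_\infty\le\delta_d/\nu$.*

**Lemma 2.6.** *For every $\nu$ and $R\in\mathbf N$, there is a linear map $G_{\nu,R}$ from $\Pi_\nu$ into the span of at most $C_d\nu^dR$ fixed functions $\sigma(v\cdot x+b)$ such that*
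$$|P(x)-G_{\nu,R}P(x)|\le CR^{-1}M_\nu P(x),\qquad x\in\mathbf S^d.$$

## 3. Weighted Jackson-type inequalities for SNNs

### 3.1. Construction of the SNNs

We approximate each $P_j$ in (2.8) separately. Coarse levels have few degrees of freedom, so they can be resolved accurately at little cost. This allocation of a budget among levels goes back to Maiorov (1975); see Siegel (2023) for its use with ReLU networks. Binary digits were used for Heaviside networks by Kong et al. (2025). The representation of a box by two threshold layers is classical (Chui, Li, & Mhaskar, 1994).

**An SNN with a pre-handling layer.** Let $R_j=(J-j+1)^2$ and $\mathcal E_j=\mathcal E_{2^j,R_j}$. Then
$$\sum_{j=1}^J\#\mathcal E_j\le C_dm^d\sum_{k\ge0}2^{-kd}(k+2)^{4d+4}\le C_dm^d. \tag{3.1}$$
For a product set $E$, put
$$h_E(y)=\sum_{i=1}^{d+1}\chi_{E^i}(y_i)-d-\tfrac12 .$$
Then $|h_E|\ge1/2$ and $H(h_E)=\chi_E$. Let $\varepsilon=2^{-J^2}$, and choose $A>0$ so that $|\sigma(t)-H(t)|\le\varepsilon$ for $|t|\ge A/4$. Define
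$$N_mf(x)=\bar f+\sum_{j=1}^J\sum_{E\in\mathcal E_j}a_E(P_j)\,\sigma(Ah_E(x)). \tag{3.2}$$

Like the network of Lin et al. (2015), this one has an input, a pre-handling, a handling and an output layer. Their pre-handling layer computes one generalized distance. Ours reads $d+1$ binary digits of powers of local coordinates for each neuron.

**A standard SNN with two hidden layers.** Let $q\ge m/\delta_d$ be an integer, and put $Qx=(\lfloor qx_i\rfloor/q)_{i=1}^{d+1}$. Summing the jumps of each step function gives, on $\mathbf S^d$,
$$h_E(Qx)=\beta_E+\sum_{i=1}^{d+1}\sum_{k=1-q}^{q}\beta_{E,i,k}\,H(x_i-k/q),\qquad\beta_{E,i,k}\in\{0,\pm1\}.$$
Let $\tilde h_E(x)$ be this expression with $\sigma(A'(x_i-k/q))$ in place of $H(x_i-k/q)$. By (a2), we can choose $A'>0$ so large that the set
$$F=\Big\{x\in\mathbf S^d:\sum_{i,k}\big|\sigma(A'(x_i-k/q))-H(x_i-k/q)\big|>\tfrac14\Big\}$$
has $|F|\le\varepsilon$. Define
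$$N^{(2)}_{m,q}f(x)=\bar f+\sum_{j=1}^J\sum_{E\in\mathcal E_j}a_E(P_j)\,\sigma(A\tilde h_E(x)). \tag{3.3}$$
The first hidden layer has $2(d+1)q$ neurons, and the second has at most $C_dm^d$. The connections between them are more numerous, but only the output coefficients depend on $f$.

**A standard SNN with one hidden layer.** Let $R'_j=\lceil2^{(J-j)d}(J-j+1)^{-2}\rceil$, and define
$$N^{(1)}_mf=\bar f+\sum_{j=1}^JG_{2^j,R'_j}P_j. \tag{3.4}$$
This network has at most $C_d\sum_j2^{jd}R'_j\le C_dm^d$ neurons.

### 3.2. Jackson-type error estimates

**Theorem 3.1.** *Let $d,m\in\mathbf N$, and let $\sigma$ satisfy (a1) and (a2). For all $r\in\mathbf N$, $1\le p\le\infty$ and $f\in L^p(\mathbf S^d)$, and every $m$-moderate weight $w$,*
$$\|f-N_mf\|_{p,w}\le C\,\omega^r(f,1/m)_{p,w}.$$
*In particular, this holds with $w=W_m$ for every doubling weight $W$.*

To obtain the form (1.2), let $n\sim m^d$. Use $N_{m'}$, where $m'$ is the largest integer for which the bound in (3.1) is at most $n$. If there is no such integer, take $m'=1$, which needs no neurons. Then $m'\sim m$, and (2.4) gives (1.2) for every $r$ with at most $n$ neurons.

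The theorem also expresses spatial localization. Take $p=\infty$ and $w(y)=(1+m\,d(x_0,y))^{-l}$, with $l$ arbitrary. The influence of $\Delta_\rho^rf(y)$ on the error in $D(x_0,1/m)$ then decays faster than any power of $m\,d(x_0,y)$.

**Theorem 3.2.** *Let $d\ge2$ or $r=1$, and let $1\le p<\infty$. For every $m$-moderate $w$ and $f\in L^p(\mathbf S^d)$,*
$$\|f-N^{(2)}_{m,q}f\|_{p,w}\le C\Big(1+\frac{m^r}{q}\Big)\omega^r(f,1/m)_{p,w}.$$
*If $\sigma=H$, this also holds for $p=\infty$. In particular, with $q=\lceil m^d/\delta_d\rceil$, the network has at most $C_dm^d$ neurons in total and satisfies the Jackson-type inequality of every order $r\le d$.*

For $1\le p<\infty$, a weight $W$ belongs to the Muckenhoupt class $A_p$ if, for all caps $D$ and all measurable $u$,
$$\Big(\frac1{|D|}\int_D|u|\,d\omega\Big)^p\int_DW\,d\omega\le C_W\int_D|u|^pW\,d\omega. \tag{3.5}$$
Such weights are doubling.

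**Theorem 3.3.** *Let $1\le p<\infty$ and let $W$ be doubling, or let $p=\infty$ and $W=1$. Let $f\in L^p(\mathbf S^d)$.*

(i) *For every $r\in\mathbf N$,*
$$\|f-N^{(1)}_mf\|_{p,W_m}\le C\sum_{j=0}^J\frac{(J-j+1)^2}{2^{(J-j)d}}\,\omega^r(f,2^{-j})_{p,W_{2^j}}.$$

(ii) *If $r<d$, and $W\in A_p$ or $W=1$, then*
$$\|f-N^{(1)}_mf\|_{p,W_m}\le C\,\omega^r(f,1/m)_{p,W_m},$$
*where $C$ may also depend on $C_W$.*

By (i), if $\omega^r(f,1/\nu)_{p,W_\nu}=O(\nu^{-s})$ with $0<s<d$, then $n\sim m^d$ neurons give the error $O(n^{-s/d})$. For $d\ge2$ this passes the saturation index $(d+1)/2$ of Mao and Xu (2025). There is no conflict, since our neurons have thresholds and so describe caps of many radii.

### 3.3. Sharpness

**Theorem 3.4.** *Let $d\ge2$, $1\le p<\infty$ and $r,m,n\in\mathbf N$, and let $W$ be doubling. The constants below may depend on $W$.*

(i) *Let $f(x)=x_1$, and let $g$ be any function of the outputs of $n$ neurons $H(v_i\cdot x+b_i)$. Then*
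$$\|f-g\|_{p,W_m}\ge c/n,\qquad\omega^r(f,1/m)_{p,W_m}\le Cm^{-r}.$$

(ii) *Let $W(x)=|x_1x_2|^\alpha$ with $\alpha>0$, and let $f(x)=\operatorname{sgn}(x_1x_2)$. For every $g=c_0+\sum_{i=1}^nc_iH(v_i\cdot x+b_i)$,*
$$\|f-g\|_{p,W_m}\ge cn^{-6},\qquad\omega^r(f,1/m)_{p,W_m}\le Cm^{-\alpha/p}.$$

(iii) *Let $\mathcal V\subset L^p(\mathbf S^d)$ be a linear space of dimension $n$ such that $\inf_{g\in\mathcal V}\|f-g\|_{p,W_m}\le C_1\omega^r(f,1/m)_{p,W_m}$ for all $f$. Then $n\ge cm^d$, where $c$ also depends on $C_1$.*

Part (i) adapts the piece-counting argument of Kong et al. (2025). Part (ii) is a quantitative spherical form of the classical exclusive-or obstruction, with unrestricted coefficients. Part (iii) is a standard width argument. By (i) and (iii), the widths $m^r$ and $m^d$ that Theorem 3.2 needs for order $r$ are both of the least possible order for fixed Heaviside layers.

**Corollary 3.5.** *Let $d\ge2$, $1\le p<\infty$ and $r,k\in\mathbf N$. The following are equivalent.*

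(a) *For every $\sigma$ satisfying (a1) and (a2) and every doubling $W$, there is a constant $C$ with the following property. For all $m$ and $f\in L^p(\mathbf S^d)$, some standard network $g$ with at most $k$ hidden layers and at most $Cm^d$ neurons satisfies $\|f-g\|_{p,W_m}\le C\omega^r(f,1/m)_{p,W_m}$.*

(b) *$k\ge2$ and $r\le d$.*

Indeed, (b) implies (a) by Theorem 3.2. Theorem 3.4(i) excludes $r>d$, and Theorem 3.4(ii) with $\alpha>6dp$ excludes $k=1$.

We leave two endpoint cases open: $r=d\ge2$ in Theorem 3.3(ii), and $p=\infty$ in Theorem 3.2 for general $\sigma$.

## 4. Proofs

We write $\partial_Xu(x)=\frac d{dt}u(e^{tX}x)|_{t=0}$. The Laplace–Beltrami operator $\mathcal L$ is the sum of the $\partial_X^2$ over the generators $X$ of rotations in the coordinate planes.

### 4.1. Proof of Lemma 2.2

Write $\|\cdot\|=\|\cdot\|_{p,w}$, and fix an integer $k>l/2$. For dyadic $\mu\ge\max\{\nu,2\}$, the functions
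$$\psi_\mu(s)=(\eta(s)-\eta(2s))\big(s(s+(d-1)/\mu)\big)^{-k}$$
satisfy the assumptions of Lemma 2.1(i) uniformly in $\mu$. Hence $|(V_\mu-V_{\mu/2})u|\le C\mu^{-2k}M_\mu(\mathcal L^ku)$ for smooth $u$. Summing over $\mu$ and using (2.6), we get
$$\|u-V_{\nu/2}u\|\le C\nu^{-2k}\|\mathcal L^ku\|,\qquad\nu\ge2. \tag{4.1}$$

Let $\varphi$ be a smooth probability density supported in $\{\|X\|<1\}$. For $0<t\le1/r$, put
$$S_tu=u-\int\Delta^r_{e^{tX}}u\;\varphi(X)\,dX=\sum_{i=1}^r(-1)^{i-1}\binom ri\int T_{e^{itX}}u\;\varphi(X)\,dX,$$
where $i$ is the summation index. Then $\|f-S_tf\|\le\omega^r(f,t)_{p,w}$.

The exponential map is a diffeomorphism on $\{\|X\|<\pi\}$. A change of variables therefore gives $S_tu(x)=\int u(\rho x)\Phi_t(\rho)\,d\rho$, with $d\rho$ the Haar measure. Here $\Phi_t$ is smooth and supported in $O_{rt}$. By scaling, its invariant derivatives of order $2k$ have $L^1$ norm at most $Ct^{-2k}$. Since
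$$S_tu(e^{sX}x)=\int u(\rho x)\Phi_t(\rho e^{-sX})\,d\rho,$$
each $\partial_X$ can be moved onto $\Phi_t$. Thus $S_tu$ is smooth, and (2.3) gives
$$\|\mathcal L^kS_tu\|\le Ct^{-2k}(1+\nu t)^l\|u\|. \tag{4.2}$$

Let $U=I-V_\nu$. It commutes with $S_t$, and $(I-V_{\nu/2})U=U$. Therefore
$$Uf=U(f-S_tf)+(I-V_{\nu/2})S_tUf.$$
Take $t=b/\nu$ with $b\ge2$, and suppose $\nu\ge rb$. By (4.1) and (4.2),
$$\|Uf\|\le C\omega^r(f,b/\nu)_{p,w}+Cb^{-2k}(1+b)^l\|Uf\|.$$
Fix $b$ so that the last coefficient is at most $1/2$. Since $\|Uf\|<\infty$, the lemma follows from (2.4).

If $\nu<rb$, then $\sup w\le C\inf w$ and $\|Uf\|\le C\|f-\bar f\|$. By (2.4), it suffices to prove the unweighted bound $\|f-\bar f\|_p\le C\omega^r(f,\pi)_p$. Let $e^{sX}$ be the rotation through the angle $s$ in some plane. Then
$$\frac1{2\pi}\int_0^{2\pi}\Delta^r_{e^{sX}}f\,ds=f-f_X,\qquad f_X=\frac1{2\pi}\int_0^{2\pi}T_{e^{sX}}f\,ds.$$
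As $f_X$ is invariant under these rotations, $\|f-T_{e^{sX}}f\|_p\le2\omega^r(f,\pi)_p$. Every $\rho$ is a product of at most $d$ plane rotations, so $\|f-T_\rho f\|_p\le2d\,\omega^r(f,\pi)_p$. Averaging over $\rho$ gives the bound. ∎

### 4.2. Proof of Lemma 2.3

Let $\nu=2^j$ and $\tilde w(x)=\sup_yw(y)(1+\nu d(x,y))^{-l}$. This weight is $\nu$-moderate, and $w\le\tilde w\le C_0(m/\nu)^lw$ by (2.2). Apply (2.6), and then Lemma 2.2 at $\nu$ and $\nu/2$, together with (2.4):
$$\|M_\nu P_j\|_{p,w}\le C\|P_j\|_{p,\tilde w}\le C\omega^r(f,1/\nu)_{p,\tilde w}\le C(m/\nu)^l\omega^r(f,1/\nu)_{p,w}.$$
Now use (2.4) with $t=1/m$ and $a=m/\nu$. ∎

### 4.3. Proof of Lemma 2.4

We first show that every smooth $g$ satisfies
$$|\nabla g(x)|\le C\int_{\|X\|\le1}|\partial_X^rg(x)|\,dX. \tag{4.3}$$
For fixed $x$, the function $\Phi(X)=\partial_X^rg(x)$ is a polynomial of degree at most $r$ in $X$. Choose a unit vector $u\perp x$ with $\nabla g(x)\cdot u=|\nabla g(x)|$.

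If $d\ge2$, take a plane in $x^\perp$ containing $u$. Let $Z$ act as a quarter turn on this plane and as zero on its orthogonal complement. Let $v$ be the unit vector in the plane with $Z^{r-1}v=u$. If $d=r=1$, take $Z=0$ and $v=u$.

Put $Y=vx^T-xv^T$. Since $Zx=0$ and $Yx=v$, Duhamel's formula gives
$$\frac{\partial}{\partial s}g\big(e^{t(Z+sY)}x\big)\Big|_{s=0}=\nabla g(x)\cdot\int_0^te^{\tau Z}v\,d\tau.$$
Differentiating $r$ times at $t=0$, we obtain
$$\frac{d}{ds}\Phi(Z+sY)\Big|_{s=0}=\nabla g(x)\cdot Z^{r-1}v=|\nabla g(x)|.$$
We have $\|Y\|,\|Z\|\le1$, and all norms on the polynomials of degree at most $r$ are equivalent. This proves (4.3).

Now let $g=V_\nu f$ and $\|X\|\le1$. The function $t\mapsto g(e^{tX}x)$ is a finite combination of exponentials $e^{\mathrm i\lambda t}$ with $|\lambda|\le\nu$. Choose a Schwartz function $\kappa$ with
$$\int\kappa(s)e^{\mathrm i\lambda s}\,ds=\Big(\frac{\mathrm i\lambda}{1-e^{\mathrm i\lambda}}\Big)^r,\qquad|\lambda|\le1.$$
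Checking on each exponential, we find
$$\partial_X^rg=\nu^r\int\kappa(s)\,T_{e^{sX/\nu}}\Delta^r_{e^{X/\nu}}g\,ds.$$
Since $\Delta_\rho^rg=V_\nu\Delta_\rho^rf$, (2.3) and (2.6) give $\|\partial_X^rg\|_{p,w}\le C\nu^r\omega^r(f,1/\nu)_{p,w}$. By (4.3), the same bound holds for $|\nabla g|$.

Finally, the components of $\nabla g$ lie in $\Pi_{2\nu}$. So (2.7) gives $\max_{D(x,1/\nu)}|\nabla g|\le CM_\nu(|\nabla g|)(x)$, and (2.6) completes the proof. ∎

### 4.4. Proof of Lemma 2.5

Let $\delta=\delta_d/\nu$ and $x\in\mathbf S^d$. If $\delta_d$ is small enough, then $\zeta=z/\sqrt{z\cdot z}$ is holomorphic near the polydisc $\{z\in\mathbf C^{d+1}:|z-x|_\infty\le4\delta\}$, and $|\zeta-x|\le1/\nu$ on it. The dot product here is bilinear. We claim that on this polydisc
$$|P(\zeta)|\le CM_\nu P(x). \tag{4.4}$$

Since $\zeta\cdot\zeta=1$, we can write $\zeta=\xi\cosh\tau+\mathrm i\xi'\sinh\tau$, where $\xi,\xi'$ are real and orthonormal, $0\le\tau\le1/\nu$ and $d(\xi,x)\le2/\nu$. The function $T(\theta)=P(\xi\cos\theta+\xi'\sin\theta)$ is a trigonometric polynomial of degree at most $\nu$. Hence
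$$P(\zeta)=T(\mathrm i\tau)=\int T(s/\nu)\,\kappa_{\nu\tau}(s)\,ds,\qquad\text{where }\int\kappa_b(s)e^{\mathrm i\lambda s}ds=e^{-b\lambda}\eta(|\lambda|/2).$$
The functions $\kappa_b$, $0\le b\le1$, form a bounded set in the Schwartz space. By (2.7), $|T(s/\nu)|\le C(3+|s|)^LM_\nu P(x)$. This proves (4.4).

Consider the cubes $a+[0,\delta)^{d+1}$ with $a\in\delta\mathbf Z^{d+1}$ and $|a-x|_\infty\le2\delta$ for some $x\in\mathbf S^d$. There are at most $C_d\nu^d$ of them. On such a cube, write $y=a+\delta u$ and expand
$$P(y/|y|)=\sum_\alpha\gamma_\alpha u^\alpha.$$
The $\gamma_\alpha$ are real linear functionals of $P$. By (4.4) and Cauchy's estimates,
$$|\gamma_\alpha|\le C2^{-|\alpha|}M_\nu P(x)\quad\text{whenever }|a-x|_\infty\le2\delta. \tag{4.5}$$
Keeping only $\alpha\in\{0,\dots,R\}^{d+1}$ therefore causes an error of at most $C2^{-R}M_\nu P(x)$.

For $t\in[0,1]$, let $b_s(t)=\lfloor2^st\rfloor\bmod2$. The sum $\sum_{s=0}^R2^{-s}b_s(t)$ lies in $[0,1]$ and is within $2^{-R}$ of $t$. Replacing each factor $u_i^{\alpha_i}$ by this sum changes $u^\alpha$ by at most $(d+1)2^{-R}$. By (4.5), the total change is again at most $C2^{-R}M_\nu P(x)$.

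Multiplying out gives a sum of terms $\gamma_\alpha2^{-|s|}\chi_E(y)$, indexed by $\alpha,s\in\{0,\dots,R\}^{d+1}$, where
$$E^i=\big\{t\in[a_i,a_i+\delta):\ b_{s_i}\big(((t-a_i)/\delta)^{\alpha_i}\big)=1\big\}.$$
Let $\mathcal E_{\nu,R}$ consist of these sets over all the cubes, counted with repetition, and put $a_E(P)=\gamma_\alpha2^{-|s|}$.

If $|y-x|_\infty\le\delta$, then $y$ lies in exactly one of the cubes, and its vertex satisfies $|a-x|_\infty\le2\delta$. This proves the first estimate. The second follows from (4.5) and (2.5). ∎

### 4.5. Proof of Lemma 2.6

For $0\le\theta\le\pi$, use the variable $s=(1+\nu\theta)^{-1}\in[s_0,1]$, where $s_0=(1+\nu\pi)^{-1}$. Put
$$\Psi(s)=\nu^{-d}K_{2\nu}(\cos\theta),\qquad b(s)=\cos\theta.$$
Extend $\Psi$ linearly to $[0,s_0]$ with $\Psi(0)=0$. Extend $b$ to a continuous, strictly increasing function on $[0,1]$. Let $a=L+d+1$. Since $|d\theta/ds|=1/(\nu s^2)$, Lemma 2.1(i) gives
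$$|\Psi'(t)|\le C\max\{t,s_0\}^a\quad\text{for almost every }t\in[0,1].$$

Set $\gamma_i=\Psi(i/R)-\Psi((i-1)/R)$ and $b_i=b(i/R)$ for $1\le i\le R$. For $s\ge s_0$,
$$\sum_i\gamma_iH(b(s)-b_i)=\Psi(\lfloor Rs\rfloor/R),$$
which differs from $\Psi(s)$ by at most $Cs^a/R$.

There is $\tau>0$ such that $|b(s)-b(s')|\ge\tau$ whenever $|s-s'|\ge1/(2R)$. Choose $A_0>0$ with $|\sigma(A_0t)-H(t)|\le2^{-\nu}/R$ for $|t|\ge\tau$, and replace $H(t)$ by $\sigma(A_0t)$ in the sum.

The terms with $|s-i/R|\ge1/(2R)$ change in total by at most $C2^{-\nu}/R\le Cs^a/R$. At most one index remains. It satisfies $i/R<2s$, so its term changes by at most $(\|\sigma\|+1)|\gamma_i|\le Cs^a/R$. Thus $\tilde K(t)=\nu^d\sum_i\gamma_i\sigma(A_0(t-b_i))$ satisfies
$$|K_{2\nu}(\cos\theta)-\tilde K(\cos\theta)|\le CR^{-1}\nu^d(1+\nu\theta)^{-L-d-1}.$$

By Lemma 2.1(ii), $P(x)=V_{2\nu}P(x)=\sum_\xi\lambda_\xi P(\xi)K_{2\nu}(\xi\cdot x)$. Define
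$$G_{\nu,R}P(x)=\sum_{\xi\in\Xi_\nu}\lambda_\xi P(\xi)\tilde K(\xi\cdot x).$$
This uses at most $C_d\nu^dR$ neurons. By (2.7) and the separation of $\Xi_\nu$,
$$|P(x)-G_{\nu,R}P(x)|\le\frac CR M_\nu P(x)\sum_\xi(1+\nu d(x,\xi))^{-d-1}\le\frac CRM_\nu P(x).\qquad∎$$

### 4.6. Proof of Theorem 3.1

Write $\Omega=\omega^r(f,1/m)_{p,w}$ and $g=V_{2^J}f$. By Lemma 2.2 and (2.4), $\|f-g\|_{p,w}\le C\Omega$. Put
$$I_1(x)=\sum_{j=1}^J2^{-R_j}M_{2^j}P_j(x),\qquad I_2=\sum_{j=1}^J\sum_{E\in\mathcal E_j}|a_E(P_j)|.$$
Lemma 2.3 gives
$$\|I_1\|_{p,w}\le C\Omega\sum_{k\ge0}2^{-(k+1)^2+k(r+2l)}\le C\Omega. \tag{4.6}$$
By Lemma 2.5 and (3.1), $I_2\le Cm^{d+L}\sum_jM_{2^j}P_j(x)$ for every $x$. Regarding $I_2$ as a constant function, we get
$$\|I_2\|_{p,w}\le Cm^{d+L+r+2l}\,\Omega. \tag{4.7}$$

Since $|\sigma(Ah_E)-\chi_E|\le\varepsilon$, (2.8) and Lemma 2.5 with $y=x$ yield
$$|g-N_mf|\le CI_1+\varepsilon I_2.$$
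The number $\varepsilon=2^{-J^2}$ decays faster than every power of $m$. Hence (4.6) and (4.7) prove the theorem. ∎

### 4.7. Proof of Theorem 3.2

Keep the notation of Section 4.6, and let $x'=Qx/|Qx|$. We have
$$|Qx-x|_\infty\le1/q\le\delta_d/m,\qquad d(x,x')\le\pi\sqrt{d+1}/q\le2^{-J}.$$
By Lemma 2.4, the function $x\mapsto g(x)-g(x')$ has norm at most $Cq^{-1}m^r\Omega$.

For $x\notin F$ we have $|\tilde h_E(x)-h_E(Qx)|\le1/4$, and so $|\sigma(A\tilde h_E(x))-\chi_E(Qx)|\le\varepsilon$. On $F$, the last difference is at most $\|\sigma\|+1$. Lemma 2.5 with $y=Qx$ gives
$$|g(x')-N^{(2)}_{m,q}f(x)|\le CI_1(x)+\varepsilon I_2+C\chi_F(x)I_2.$$
The first two terms have norm at most $C\Omega$, as before. Since $\sup w\le Cm^l\inf w$, (4.7) gives, for $p<\infty$,
$$\|\chi_FI_2\|_{p,w}\le C(\varepsilon m^l)^{1/p}\|I_2\|_{p,w}\le C\Omega.$$
If $\sigma=H$, then $F$ is empty, and the argument also covers $p=\infty$. ∎

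### 4.8. Proof of Theorem 3.3

Lemma 2.6 gives
$$\|f-N^{(1)}_mf\|_{p,W_m}\le\|f-V_{2^J}f\|_{p,W_m}+C\sum_{j=1}^J\frac{(J-j+1)^2}{2^{(J-j)d}}\|M_{2^j}P_j\|_{p,W_m}. \tag{4.8}$$
For $p<\infty$ and $\mu\ge\nu$, Fubini's theorem and (2.5) show that
$$\|M_\nu u\|_{p,W_\mu}\sim\|M_\nu u\|_{p,W}. \tag{4.9}$$
This is also true when $p=\infty$ and $W=1$.

So $W_m$ may be replaced by $W_{2^j}$ in the $j$th term of (4.8). Lemma 2.3, with $2^j$ in place of $m$, bounds the resulting norm by $C\omega^r(f,2^{-j})_{p,W_{2^j}}$. The first term is handled by Lemma 2.2 and $W_m\le2^dW_{2^J}$. This proves (i).

For (ii), we first show that
$$\|M_\nu u\|_{p,W_\nu}\le C\|u\|_{p,W_m},\qquad\nu\le m. \tag{4.10}$$
For $W=1$ this is (2.6). For $W\in A_p$, let $B_tu(x)$ be the average of $|u|$ over $D(x,t)$. By (3.5), Fubini's theorem and doubling, $\|B_tu\|_{p,W}\le C\|u\|_{p,W}$ for all $t$. Since $M_\nu u\le C\sum_{k\ge0}2^{-k}B_{2^k/\nu}u$, the same bound holds for $M_\nu$.

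Fubini's theorem also gives $M_\nu u\le CM_\nu(B_{1/m}u)$. Combined with Jensen's inequality, it gives $\|B_{1/m}u\|_{p,W}\le C\|u\|_{p,W_m}$. These bounds and (4.9) prove (4.10).

Let $\nu=2^j$. The operator $V_{\max\{1,\nu/4\}}$ annihilates $P_j$. Applying Lemma 2.2 to $P_j$, and then (2.4) for the $\nu$-moderate weight $W_\nu$, we obtain
$$\|P_j\|_{p,W_\nu}\le C\omega^r(P_j,1/\nu)_{p,W_\nu}\le C(m/\nu)^r\omega^r(P_j,1/m)_{p,W_\nu}.$$
Moreover, $|\Delta_\rho^rP_j|=|(V_\nu-V_{\nu/2})\Delta_\rho^rf|\le CM_\nu(\Delta_\rho^rf)$. Hence (4.9), (2.6) and (4.10) yield
$$\|M_\nu P_j\|_{p,W_m}\le C2^{(J-j)r}\omega^r(f,1/m)_{p,W_m}.$$
Insert this in (4.8), and apply Lemma 2.2 to the first term. The series $\sum_k(k+1)^22^{-k(d-r)}$ converges for $r<d$, which proves (ii). ∎

### 4.9. Proof of Theorem 3.4

**(i)** For $\rho\in O_{1/m}$ we have $|\Delta_\rho^rf|\le\|I-\rho\|^r\le m^{-r}$. Since $\int W_m\,d\omega\le C$, the bound on the modulus follows.

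On each meridian from the pole $(1,0,\dots,0)$, an affine function vanishes identically or has at most two zeros. Apart from finitely many points, $g$ therefore takes at most $2n+1$ values on the meridian. With $t=x_1$, the surface element has the density $(1-t^2)^{(d-2)/2}\le1$ along meridians. Hence
$$|\{|f-g|\le\tau\}|\le C_dn\tau,\qquad\tau>0.$$

The function $(\min\{W,1\})_m$ is at most $W_m$ and at most $C_d$, and its integral is at least $c$. Thus $W_m\ge c'$ on a set of measure at least $c'$, with $c'>0$ independent of $m$. Taking $\tau=c'/(2C_dn)$ proves (i).

**(ii)** For $\rho\in O_{1/m}$, the difference $\Delta_\rho^rf(x)$ vanishes unless $\min\{|x_1|,|x_2|\}\le r/m$. At such points $W_m\le Cm^{-\alpha}$, which gives the bound on the modulus. On $U=\{x:|x_1|,|x_2|\ge1/10\}$ we have $W_m\ge c$. So it suffices to prove
$$\int_U|f-g|\,d\omega\ge cn^{-6}. \tag{4.11}$$

*Step 1: neighbourhoods of two boundaries.* Absorb into $c_0$ the neurons that are constant almost everywhere. We may then assume that $g=c_0+\sum_ic_iH(\ell_i)$, where
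$$\ell_i(x)=v_i\cdot x-\cos\theta_i,\qquad|v_i|=1,\quad0<\theta_i<\pi.$$
Let $\Gamma_i=\{x\in\mathbf S^d:\ell_i(x)=0\}$ and $\mu_{ij}=\max_{\Gamma_i}|\ell_j|$. For $0<\tau<1$, let $E_{ij}$ be the set of points within distance $\tau$ of both $\Gamma_i$ and $\Gamma_j$. If $\mu_{ij}>0$, then
$$|E_{ij}|\le C\tau\sqrt{\tau/\mu_{ij}}. \tag{4.12}$$

To see this, write $x\in E_{ij}$ as $v_i\cos\theta+u\sin\theta$, with $u$ in the unit sphere of $v_i^\perp$. Then $|\theta-\theta_i|\le\tau$ and $|\ell_j(v_i\cos\theta_i+u\sin\theta_i)|\le2\tau$. The second condition has the form $|a\cdot u+b|\le2\tau$ with $|a|+|b|=\mu_{ij}$.

If $2\tau\ge\mu_{ij}/3$, then (4.12) is immediate. Otherwise the condition forces $|a|\ge\mu_{ij}/3$, and confines $u$ to a slab of width at most $12\tau/\mu_{ij}$. On a unit sphere of dimension at least one, a slab of width $t$ has measure at most $C\sqrt t$. This proves (4.12).

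*Step 2: a random finite configuration.* For $e=(e_1,e_2)\in\{\pm1\}^2$, let
$$\mathcal Z_e=\big\{(e_1s,\ e_2t,\ \pm\sqrt{1-s^2-t^2},\ 0,\dots,0):\ s,t\in\{\tfrac15,\tfrac35\}\big\},\qquad\mathcal Z=\bigcup_e\mathcal Z_e.$$
Join every two points of the same $\mathcal Z_e$ by the shortest arc. This arc lies in $\{e_1x_1\ge1/5,\ e_2x_2\ge1/5\}$. Cut the arcs into steps of length at most $\tau$, in such a way that the set $\mathcal Y\supset\mathcal Z$ of endpoints has at most $C/\tau$ elements.

Draw $\rho$ from the normalized Haar measure on $O_{1/10}$. For $y\in\mathcal Y$ we have $\rho y\in U$ and $f(\rho y)=f(y)$. The probability that $\rho y$ lies in a given set $E$ is at most $C|E|$. For $\beta>0$, consider the following events.

1. $|\ell_i(\rho z)|\ge\beta$ for all $i$ and all $z\in\mathcal Z$, and $\rho\mathcal Y$ meets no $\Gamma_i$.
2. $\rho\mathcal Y$ meets no $E_{ij}$ with $\mu_{ij}\ge\beta^2$.
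3. $S:=\sum_{y\in\mathcal Y}|f-g|(\rho y)\le C'\tau^{-1}\int_U|f-g|\,d\omega$.

Since $d\ge2$, the first fails with probability at most $Cn\beta$. By (4.12), the second fails with probability at most $Cn^2\sqrt\tau/\beta$. By Markov's inequality, the third fails with probability at most $1/4$ if $C'$ is large. Take $\beta=c_1/n$ and then $\tau=c_2n^{-6}$, with sufficiently small constants. We can then fix a rotation $\rho$ for which all three events occur. It remains to show that $S\ge c$.

*Step 3: an alternating sum.* Choose a point $z_e$ in each $\mathcal Z_e$, and put $\Lambda u=\sum_ee_1e_2\,u(\rho z_e)$. Then $\Lambda1=0$ and $\Lambda f=4$.

Suppose an affine function $\ell$ has a constant nonzero sign on each $\rho\mathcal Z_e$. We claim that $\Lambda H(\ell)=0$. By averaging over the sign of the third coordinate, $\ell\circ\rho$ has the same sign at the points $(e_1s,e_2t,0,\dots,0)$ as on $\mathcal Z_e$. Also,
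$$\tfrac15(e_1,e_2)=\tfrac12\big[\tfrac15(3e_1,-e_2)+\tfrac15(-e_1,3e_2)\big].$$
So if the signs for two opposite quadrants agree, then all four agree. Otherwise both opposite pairs disagree. In either case $\Lambda H(\ell)=0$.

*Step 4: grouping the neurons.* Place $i$ and $j$ in the same class if the sign patterns of $\ell_i$ and $\ell_j$ on $\rho\mathcal Z$ are equal or opposite. There are at most $2^{32}$ classes. Using $H(-\ell_i)=1-H(\ell_i)$ on $\rho\mathcal Y$, we may assume that the patterns within each class are equal.

For a class $\mathcal I$, let $g_{\mathcal I}=\sum_{i\in\mathcal I}c_iH(\ell_i)$, and suppose $\Lambda g_{\mathcal I}\ne0$. By Step 3, the common pattern has different signs at two points $\rho z,\rho z'$ of the same $\rho\mathcal Z_e$. Hence
$$|\Lambda g_{\mathcal I}|\le2\Big|\sum_{i\in\mathcal I}c_i\Big|=2\,|g_{\mathcal I}(\rho z)-g_{\mathcal I}(\rho z')|. \tag{4.13}$$

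Let $i\in\mathcal I$ and $j\notin\mathcal I$. By the first event, $1\pm\cos\theta_i\ge\beta$, so $\sin\theta_i\ge\beta$. Write
$$\ell_j(x)=(v_i\cdot v_j)\,\ell_i(x)+a\cdot x+b,\qquad a\perp v_i.$$
If $|a|+|b|<\beta$, then $\ell_j$ and $(v_i\cdot v_j)\ell_i$ would have the same signs on $\rho\mathcal Z$, contrary to $j\notin\mathcal I$. Therefore $\mu_{ij}=|a|\sin\theta_i+|b|\ge\beta^2$.

By the second event, no step of the arc from $\rho z$ to $\rho z'$ meets both $\Gamma_i$ and $\Gamma_j$. Thus, on each step, the increment of $g_{\mathcal I}$ is either zero or equal to the increment of $g$. The latter is also the increment of $g-f$, because $f$ is constant on the arc. Summing over the steps in (4.13) gives $|\Lambda g_{\mathcal I}|\le4S$. Consequently
$$4=\Lambda f\le|\Lambda(f-g)|+\sum_{\mathcal I}|\Lambda g_{\mathcal I}|\le CS,$$
and the third event yields (4.11).

**(iii)** Choose $n+1$ points $z_i$ that are $5\delta$-separated, where $\delta=c_dn^{-1/d}$. If $\delta<4/m$, there is nothing to prove. Otherwise, Fubini's theorem and doubling give
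$$\int_{D(z_i,2\delta)}W_m\le C\int_{D(z_i,3\delta)}W\le C\int_{D(z_i,\delta/4)}W\le C\int_{D(z_i,\delta/2)}W_m.$$

Let $f=\sum_ia_i(1-d(\cdot,z_i)/\delta)_+$. For $\rho\in O_{1/m}$ we have $|\Delta^1_\rho f|\le(m\delta)^{-1}\sum_i|a_i|\chi_{D(z_i,2\delta)}$. Hence
$$\omega^r(f,1/m)_{p,W_m}\le C(m\delta)^{-1}\|f\|_{p,W_m}.$$
These functions form a space of dimension $n+1>\dim\mathcal V$. By the Krein–Krasnosel'skii–Milman theorem (Pinkus, 1985, Chapter II), such a space contains a nonzero $f$ whose distance from $\mathcal V$ equals its norm. Therefore $m\delta\le CC_1$, that is, $n\ge cm^d$. ∎

## References

Brown, G., & Dai, F. (2005). Approximation of smooth functions on compact two-point homogeneous spaces. *Journal of Functional Analysis*, *220*, 401–423.

Chen, H., Ye, Q., & Zhang, S. (2026). Sharp neural network approximation on spheres: Axial symmetry, width, and parameter bounds. arXiv:2612.26860.

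Chui, C. K., Li, X., & Mhaskar, H. N. (1994). Neural networks for localized approximation. *Mathematics of Computation*, *63*, 607–623.

Dai, F. (2006). Jackson-type inequality for doubling weights on the sphere. *Constructive Approximation*, *24*, 91–112.

Dai, F., & Xu, Y. (2013). *Approximation theory and harmonic analysis on spheres and balls*. New York: Springer.

Ditzian, Z. (2004). Jackson-type inequality on the sphere. *Acta Mathematica Hungarica*, *102*, 1–35.

Fu, Z., & Wang, Y. (2026). Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

Kong, I., Chen, J., Langer, S., & Schmidt-Hieber, J. (2025). On the expressivity of deep Heaviside networks. arXiv:2505.00110.

Li, J., Mao, T., & Xu, J. (2026). Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276.

Lin, S., Zeng, J., Xu, L., & Xu, Z. (2015). Jackson-type inequalities for spherical neural networks with doubling weights. *Neural Networks*, *63*, 57–65.

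Liu, X., Mao, T., & Xu, J. (2025). Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.

Maiorov, V. E. (1975). Discretization of the problem of diameters. *Uspekhi Matematicheskikh Nauk*, *30*(6), 179–180.

Mao, T., Siegel, J. W., & Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

Mao, T., & Xu, J. (2025). Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, *8*, 164–177.

Mhaskar, H. N., Narcowich, F. J., & Ward, J. D. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation*, *70*, 1113–1130.

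Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. *SIAM Journal on Mathematical Analysis*, *30*, 155–189.

Pinkus, A. (1985). *$n$-Widths in approximation theory*. Berlin: Springer.

Siegel, J. W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *Journal of Machine Learning Research*, *24*. arXiv:2211.14400.
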